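# Structural Conditions for Clustering: Five Oracle Costs on a Cone and Eight Hereditary Obstructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Case, Jain, Martin, Sharma and Stephan showed that the topological structure of a class of clusters influences, but does not determine, whether the class can be clustered from positive data. This paper determines how much a structural condition can guarantee. The cost of a property at $X$ is the set of oracles $E\ge_T X$ which cluster all $X$-r.e. numberings with the property.

For every Borel property and all $X$ in some cone of Turing degrees, the cost is given by one of five conditions: no restriction; $E'\ge_T X''$; $E\ge_T X'$; $E\ge_T X'$ and $E'\ge_T X'''$; no oracle suffices. All five occur. For the property of being isomorphic to a given countable class, four combinatorial telltale conditions decide which case holds. The restriction to a cone cannot be dropped, and the classification fails for semiclustering.

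For properties preserved under deleting clusters and deleting or renaming data items, neither a cone nor definability is needed. There the cost is determined at every $X$, including $X=\emptyset$, by eight explicit obstructions.

**Keywords.** Inductive inference, clustering, telltale sets, Turing degrees, cone theorem, forbidden minors.

## 1 Introduction

This paper asks how much computation remains to be done in clustering once the structure of the admissible clusters is known. It treats four topics:

1. the possible strengths of structural conditions for clustering;
2. the strength of each single topological type;
3. forbidden patterns for hereditary conditions;
4. the limits of such classifications.

The model is due to Case, Jain, Martin, Sharma and Stephan [8] and builds on Gold's learning in the limit [14]. A uniformly recursively enumerable (r.e.) class of clusters is given. The clusterer reads a text for a finite disjoint union of clusters and has to converge to a decomposition of this union into clusters.

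A principal aim of [8] was to find topological conditions for clusterability, and several natural candidates turned out to suffice only together with an oracle. The Finite Meet Property needs the halting problem $K$. The Finite Containment Property needs a *maximal* oracle, that is, an $E$ with $E\ge_T K$ and $E'\ge_T K''$. The Numbering-Based Finite Meet Property needs some oracle and at most $K$. Each of these results concerns one condition. The results below concern all conditions at once.

**1.** For a base oracle $X$, consider the following sets of oracles $E\ge_T X$.

| Set | Condition on $E$ | Meaning for $X=\emptyset$ |
|---|---|---|
| $O_0(X)$ | none | all oracles |
| $O_1(X)$ | $E'\ge_T X''$ | high oracles |
| $O_2(X)$ | $E\ge_T X'$ | oracles computing $K$ |
| $O_3(X)$ | $E\ge_T X'$ and $E'\ge_T X'''$ | maximal oracles |
| $O_4(X)$ | false | no oracle |

Theorem 5.1 assigns a level $k$ to every nonempty Borel property of numberings. For all $X$ in a cone, the oracles above $X$ which cluster all $X$-r.e. numberings with the property are exactly those in $O_k(X)$, and a single numbering already requires them. Hence a formula for the cost of a Borel property which is valid under relativization agrees on a cone with a line of the table. The three properties from [8] named above have the levels 2, 3 and 1.

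**2.** A clusterable class may become unclusterable when its data items are renamed [8, Property 5.4]. The most that topology can determine is therefore the worst case over all copies. Theorem 6.2 gives this worst case, on a cone, for every countable class. Its conditions mention no computation. They say that telltale sets survive certain ways of folding the class into itself.

**3.** Theorem 7.2 classifies all hereditary properties without relativization. In particular, there is a weakest hereditary sufficient condition for the clusterability of uniformly r.e. classes: the absence of eight explicit patterns.

**4.** Example 5.3 shows that the cone in the first two results is necessary. Example 5.4 shows that semiclustering has a cost which is not in the table.

Earlier work on oracles in inductive inference mainly compares the oracles with one another [13, 18]. Learnability of a given numbering was characterized by Angluin [1] and by de Jongh and Kanazawa [12], and its arithmetical complexity was found by Beros [5]. Section 3 adapts the characterization in [12]. Copies of structures occur in [4], but there the isomorphism type is the object to be learned.

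The closest results in form come from computable structure theory. Harrison-Trainor [15] studied degree spectra of relations on a cone. Csima and Harrison-Trainor [10] showed that, on a cone, degrees of categoricity are iterated jumps.

Several methods are borrowed. Slaman and Steel [24] combined the Posner–Robinson theorem [23] with determinacy, and Proposition 4.1 is modelled on the proof of that theorem by Jockusch and Shore [16]. Proposition 4.3 uses trees resembling those of Miller [21] and has a set-theoretic parallel in the collapse of growth types [6]. Section 6 uses generic copies as in [2, 9]. The main new step is in Section 4: for clustering, every failure at one level can be turned into full hardness for the next level by changing the base oracle.

## 2 The Basic Model

Recursion-theoretic notation follows [22]. Statements of [8] are cited by their numbers in the report version.

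**Basic Notation 2.1.** A *class* is a nonempty countable collection of nonempty subsets of $\mathbb N$, called *clusters*. A *numbering* $\mathcal A=(A_0,A_1,\dots)$ lists a class, possibly with repetitions. It is identified with $\{\langle i,x\rangle:x\in A_i\}\in2^{\mathbb N}$ and is *$X$-r.e.* if this set is. Finite objects are identified with their codes.

For finite $I$ let $A_I=\bigcup_{i\in I}A_i$. If $\mathcal A$ is $X$-r.e., then $A_{I,s}$ is the finite part of $A_I$ enumerated within $s$ steps. A *task* is a nonempty finite $I$ such that $A_i\cap A_j=\emptyset$ for distinct $i,j\in I$. This is a $\Pi^0_1(X)$ condition. A *target* is a set $A_I$ where $I$ is a task. A *telltale* for a target $A$ is a finite $D\subseteq A$ such that no target $L$ satisfies $D\subseteq L\subsetneq A$.

An oracle $E$ *clusters* $\mathcal A$ if some total $E$-recursive $M$ converges, on every text for every target $A$, to a task $J$ with $A_J=A$. Every target $A$ then has a *stabilizing sequence*, that is, a $\sigma\in A^*$ with $M(\sigma\tau)=M(\sigma)$ for all $\tau\in A^*$. Every such $\sigma$ satisfies $A_{M(\sigma)}=A$ [7, 8].

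A function $H$ *dominates* $g$ if $H(a)\ge g(a)$ for almost all $a$. A *cone* is a set $\{X:X\ge_TZ\}$. A set of oracles is *cofinal* if it meets every cone.

**Definition 2.2.** A *property* is a set $P$ of numberings. Its *cost at $X$* is
$$\operatorname{cost}_X(P)=\{E\ge_TX: E\text{ clusters every $X$-r.e. }\mathcal A\in P\}.$$
For an $X$-r.e. numbering let $\operatorname{cost}_X(\mathcal A)=\operatorname{cost}_X(\{\mathcal A\})$. The sets $O_0(X)\supsetneq\dots\supsetneq O_4(X)=\emptyset$ are those of the table above.

**Definition 2.3.** A *labelling* of a class $S$ is a pair $(\pi,\beta)$, where $\pi$ is a permutation of $\mathbb N$ and $\beta$ maps $\mathbb N$ onto $S$. It defines the numbering $A_i=\pi^{-1}(\beta(i))$. The *topological type* of $S$ is the set of all these numberings.

**Remark 2.4.** The following published results are used.

- For $E\ge_TY$, one has $E'\ge_TY''$ iff $E$ computes a function dominating all $Y$-recursive functions [19].
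- A cofinal Borel set of oracles which is closed under $\equiv_T$ contains a cone [20].
- The isomorphism class of a countable structure is Borel (Scott; see [17, Section 16]).

The incidence structure of the class listed by a numbering is obtained from the numbering in a Borel way. So every topological type is a Borel property.

**Remark 2.5.** If only singletons are admitted as tasks, clustering becomes learning in the limit from text. Sections 3 and 4 and Theorems 5.1 and 6.2 hold for learning with the same proofs.

## 3 Certificates and Upper Bounds

In this section $\mathcal A$ is $X$-r.e. and $E\ge_TX$.

**Definition 3.1.** A *certificate* for a task $I$ is a triple $(I,D,\mathcal W)$, where $D\subseteq A_I$ is finite and $\mathcal W$ is a set of finite sets, such that

(i) $A_I$ includes no member of $\mathcal W$;

(ii) every target $L\ne A_I$ with $D\subseteq L$ includes a member of $\mathcal W$.

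It is an *$E$-certificate* if $\mathcal W$ is given by an $E$-r.e. index.

The set $D$ of a certificate is a telltale for $A_I$. Conversely, a telltale $D$ yields the $X'$-certificate $(I,D,\{\{x\}:x\notin A_I\})$.

**Proposition 3.2.** *The following are equivalent:*

(a) *$E$ clusters $\mathcal A$;*

(b) *some $\Sigma^0_2(E)$ set of $E$-certificates contains one for every task;*

(c) *some $\Sigma^0_2(E)$ set of $E$-certificates contains, for every target $A$, one with $A_I=A$.*

**Proof.** Given a clusterer $M$, take the triples
$$\bigl(I,\ \operatorname{range}(\sigma),\ \{\operatorname{range}(\tau):M(\sigma\tau)\ne M(\sigma)\}\bigr)$$
where $I$ is a task and $\sigma$ is a stabilizing sequence for $A_I$. They form a $\Sigma^0_2(E)$ set and satisfy (i). They satisfy (ii) since $\sigma$ cannot be stabilizing for two different targets. So (a) implies (b), which implies (c).

Now write the set in (c) as $\{\gamma:\exists w\,\forall s\,R(\gamma,w,s)\}$ with $R\le_TE$.

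*Algorithm.* On input $\sigma$, accept $(\gamma,w)$ with $\gamma=(I,D,\mathcal W)$ if

- $R(\gamma,w,s)$ holds for all $s\le|\sigma|$;
- $\operatorname{range}(\sigma)$ includes $D$ but no member of $\mathcal W$ enumerated within $|\sigma|$ steps.

Output the set $I$ of the least accepted pair below $|\sigma|$, and $\emptyset$ if there is none.

*Verification.* On a text for a target $A$, every pair is either almost always accepted or almost always rejected. The former happens iff $w$ witnesses that $\gamma$ is in the set and $A_I=A$. So the algorithm converges correctly. ∎

**Remark 3.3.** Two consequences will be needed.

(a) If $E$ clusters $\mathcal A$, then $E'$ finds an $E$-certificate for each given task. Testing $A_j$ against a certificate for $\{i\}$, it decides whether $A_i=A_j$.

(b) $X'$ clusters $\mathcal A$ iff there is a $\Sigma^0_3(X)$ set of pairs $(I,D)$, each consisting of a task and a telltale for its union, in which every target is represented. One can then have every task represented.

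**Definition 3.4.** The *rank* of $(\mathcal A,X)$ is the least $k$ for which (C$k$) holds, and 4 if there is none.

- (C0) $X$ clusters $\mathcal A$.
- (C1) Every task has an $X$-certificate.
- (C2) $X'$ clusters $\mathcal A$.
- (C3) Every target has a telltale.

**Proposition 3.5.** *If (C$k$) holds, then $O_k(X)\subseteq\operatorname{cost}_X(\mathcal A)$. If (C3) fails, then $\operatorname{cost}_X(\mathcal A)=\emptyset$. Each of the four conditions implies the later ones.*

**Proof.** The cases $k=0,2$ are immediate. Being an $X$-certificate is a $\Pi^0_2(X)$ condition, hence $\Sigma^0_2(E)$ for $E\in O_1(X)$. This gives $k=1$. Being a telltale is a $\Pi^0_3(X)$ condition, hence $\Sigma^0_2(E)$ for $E\in O_3(X)$, and telltales yield $X'$-certificates. This gives $k=3$. The rest follows from Proposition 3.2 and $X'\in O_1(X)$. ∎

## 4 Amplifying Hardness

This section shows that the bounds of Proposition 3.5 become exact after a suitable change of the base oracle. The numbering itself is left unchanged.

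**Proposition 4.1.** *Let $\mathcal A$ be $X$-r.e., let (C1) fail and let $G\ge_TX'$. Then there is $Y\ge_TX$ with $Y'\equiv_TG$ such that every $E\ge_TY$ which clusters $\mathcal A$ computes $G$.*

**Proof.** Fix a task $I$ without an $X$-certificate. The oracle $Y$ will be $X\oplus y$, where $y\in\mathbb N^{\mathbb N}$ is the union of strings $\sigma_0\prec\sigma_1\prec\cdots$ and $\sigma_0$ is empty.

*Construction.* Given $\sigma_e$ and a finite set $J$, search $X$-recursively for a string $\tau\succeq\sigma_eJ$ with $\Phi_e^{X\oplus\tau}(e){\downarrow}$. Let $t(J)\le\infty$ be the duration of this search and $\tau_J$ its result. Some $J$ satisfies one of the following conditions:

(a) $t(J)<\infty$ and $A_{J,t(J)}\subseteq A_I$;

(b) $t(J)=\infty$, $J$ is a task, and $A_{I,e}\subseteq A_J\ne A_I$.

Otherwise $(I,A_{I,e},\{A_{J,t(J)}:t(J)<\infty\})$ would be an $X$-certificate: failure of (a) gives (i) and failure of (b) gives (ii).

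Both conditions are $\Sigma^0_2(X)$. Take the first such $J$ found by an $X'$-recursive search. Let $\sigma_{e+1}=\tau_J\,G(e)$ in case (a) and $\sigma_{e+1}=\sigma_e\,J\,G(e)$ in case (b).

*Verification.* The construction is $G$-recursive, and $e\in Y'$ iff step $e$ uses case (a). So $Y'\le_TG$.

Given $\sigma_e$, one reads $J$ off $y$. If one also knows which case was used, one obtains $\sigma_{e+1}$ and $G(e)$ from $Y$. The oracle $X'$ decides the case, so $G\le_TY'$.

Let $E\ge_TY$ cluster $\mathcal A$ and fix an $E$-certificate $(I,D,\mathcal W)$. For almost all $e$ one has $D\subseteq A_{I,e}$. For these $e$, the oracle $E$ waits until either the search ends, or it finds a number $s<t(J)$ and a member of $\mathcal W$ included in $A_{J,s}$. In case (a) only the first event happens, by (i). In case (b) only the second happens, by (ii). Thus $E$ decides the case at almost all steps and computes $G$. ∎

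The failure of (C0) is harder to exploit, since it need not be caused by any single task. It is first turned into an unbounded family of functions.

**Proposition 4.2.** *Let $\mathcal A$ be $X$-r.e. and let (C0) fail. Then there is a set $\mathcal G$ of nondecreasing $X$-recursive functions such that no $X$-recursive function dominates all of them, but every $E\in\operatorname{cost}_X(\mathcal A)$ computes a function which does.*

**Proof.** Call $(I,J,m)$ *settled at $s$* if one of $I,J$ is seen within $s$ steps not to be a task, or if $A_{I,m}\subseteq A_{J,s}$ and $A_{J,m}\subseteq A_{I,s}$. If the triple is never settled, then $I,J$ are tasks with different unions. Conversely, for such $I,J$ and almost all $m$ it is never settled.

*The functions.* Let $f$ be a total $X$-recursive function. Call $(J,m)$ an *$n$-rival* of $I$ if $n,J\le m$, $A_{I,n}\subseteq A_{J,m}$, and $(I,J,m)$ is not settled at $f(m)$. For every task $I$ and every $n$, the triple
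$$\bigl(I,\ A_{I,n},\ \{A_{J,f(m)}:(J,m)\text{ is an $n$-rival of }I\}\bigr)$$
satisfies (ii). Whether it satisfies (i) is a $\Pi^0_1(X)$ question.

Since (C0) fails, Proposition 3.2 gives a task $I$ for which (i) fails for all $n$. So $X$ finds, for every $n$, an $n$-rival $(J_n,m_n)$ of $I$ with $A_{J_n,f(m_n)}\subseteq A_I$. Put
$$g_f(a)=\max\bigl(\{0\}\cup\{f(m_n)+1:m_n\le a\}\bigr).$$
As $m_n\ge n$, this function is $X$-recursive and is not dominated by $f$. Let $\mathcal G$ consist of all $g_f$.

*Domination.* Let $M$ be an $E$-recursive clusterer. Let $h(m)$ be the least $s$ such that, for all $I,J,\sigma\le m$ with $\operatorname{range}(\sigma)\subseteq A_{I,m}\cap A_{J,m}$, one of the following holds:

- $(I,J,m)$ is settled at $s$;
- $M(\sigma\tau)\ne M(\sigma)$ for some $\tau\in A_{I,s}^*\cup A_{J,s}^*$ of length at most $s$.

Such an $s$ exists because $\sigma$ is not stabilizing for two different targets. Hence $H(a)=a+\max_{m\le a}h(m)$ is total and $E$-recursive.

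Fix $f$, the task $I$ chosen for it, and a stabilizing sequence $\sigma$ for $A_I$. For almost all $n$ one has $I,\sigma\le n$ and $\operatorname{range}(\sigma)\subseteq A_{I,n}$. Then $I,J_n,\sigma$ is considered in the definition of $h(m_n)$. For $s\le f(m_n)$ the first alternative fails by the definition of a rival. The second fails since $A_{J_n,s}\subseteq A_I$. Thus $h(m_n)>f(m_n)$ for almost all $n$, and $H$ dominates $g_f$. ∎

**Proposition 4.3.** *Let $\mathcal G$ be a set of nondecreasing $X$-recursive functions such that no $X$-recursive function dominates all of them. Then there is $Y\ge_TX$ such that $(Y\oplus H)'\ge_TY''$ for every $H$ dominating all members of $\mathcal G$.*

**Proof.** One may assume that $\mathcal G$ contains the identity and is closed under finite maxima, and that $H$ is nondecreasing with $H(a)\ge a$. The oracle $Y$ will be $X\oplus y$ for a strictly increasing sequence $y$.

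A *$g$-block* is a nonempty strictly increasing string whose last entry is at most $g(\text{first entry})$. A *tree* is an $X$-recursive map $T$ from $\mathbb N^*$ to nonempty strictly increasing strings for which there are $g\in\mathcal G$ and $c$ such that, for all $v,a$:

> $T(va)$ arises from $T(v)$ by appending at least one and at most $c$ $g$-blocks, and the first appended entry is at least $a$.

Write $\lambda$ for the empty string. Let $T_0(\lambda)=(0)$, and let $T_0(va)$ append the entry $\operatorname{last}(T_0(v))+a+1$ to $T_0(v)$. Given $T=T_e$ with parameters $g,c$, let $T_{e+1}=T\circ h$, where $h$ is defined as follows.

*Case 1: there are $v,n$ such that $\Phi_e^{X\oplus T(w)}(n){\uparrow}$ for all $w\succeq v$.* Let $h(w)=v0w$.

*Case 2: otherwise.* Then $X$ computes for each $v$ a string $r(v)\succeq v$ such that
$$\Phi_e^{X\oplus T(r(v))}(n){\downarrow}\le\operatorname{last}(T(r(v)))\quad\text{for all }n\le|v|.$$
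Let $f(a)$ be the maximum of $\operatorname{last}(T(r(va)))$ over all $v$ with code at most $a$. Choose $g'\ge g$ in $\mathcal G$ which is not dominated by $f$.

For given $v$, let $a$ be least such that $a$ is at least the code of $v$ and $g'(a)>f(a)$. Put $v^+=r(va)$. The part of $T(v^+)$ beyond $T(v)$ begins with an entry $\ge a$ and ends with an entry $\le f(a)<g'(a)$. It is therefore a single $g'$-block.

Let $h(\lambda)=\lambda^+$ and $h(wb)=(h(w)b)^+$. Then $T_{e+1}$ is a tree with parameters $g',c+1$, and
$$\Phi_e^{X\oplus T_{e+1}(w)}(n){\downarrow}\le\operatorname{last}(T_{e+1}(w))\quad\text{for all }n\le|w|.\tag{1}$$

In both cases $h$ preserves proper extensions and $h(\lambda)\ne\lambda$. So $y=\bigcup_eT_e(\lambda)$ is infinite. For every $e$ it has the form $\bigcup_nT_e(z{\restriction}n)$ for some $z\in\mathbb N^{\mathbb N}$.

*Verification.* Define a strictly increasing $(Y\oplus H)$-recursive sequence by
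$$u_0=0,\qquad u_{i+1}=H(\text{the least entry of $y$ above }u_i).$$
Suppose that $\Phi_e^Y$ is total. Then Case 2 was used at step $e$. Let $g,c$ now denote the parameters of $T_{e+1}$. Beyond $T_{e+1}(\lambda)$, the sequence $y$ is divided into $g$-blocks. Let $b_j$ be the last entry of the $j$-th block. By (1), $\Phi_e^Y(n)\le b_{cn}$ for $n\ge1$.

Let $j$ be so large that $H\ge g$ above $b_j$, and let $x$ be the first entry of block $j+1$. If $u_i\ge b_j$, then
$$u_{i+1}\ge H(x)\ge g(x)\ge b_{j+1}.$$
Hence there is a $d$ with $b_j\le u_{j+d}$ for all $j$. It follows that $n\mapsto u_{n^2}$ dominates $\Phi_e^Y$. This function does not depend on $e$, so Remark 2.4 gives $(Y\oplus H)'\ge_TY''$. ∎

**Proposition 4.4.** *Let $k\in\{1,2,3\}$. If $\mathcal A=W_d^X$ is a numbering and $(\mathcal A,X)$ has rank at least $k$, then there is $Y=Y_k(X,d)\ge_TX$ with $\operatorname{cost}_Y(\mathcal A)\subseteq O_k(Y)$. The map $Y_k$ and its domain are Borel.*

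**Proof.** For $k=1$ combine Propositions 4.2 and 4.3. For $k=2$ apply Proposition 4.1 with $G=X'$.

Let $k=3$. As $X'$ does not cluster $\mathcal A$, the case $k=1$ applies with $X'$ in place of $X$. It gives $G\ge_TX'$ such that every $E\ge_TG$ clustering $\mathcal A$ satisfies $E'\ge_TG''$. Since (C1) fails for $X$, Proposition 4.1 applies to this $G$. For the resulting $Y$, every $E\ge_TY$ clustering $\mathcal A$ satisfies $E\ge_TG\equiv_TY'$, and hence $E'\ge_TY'''$.

The rank is defined arithmetically. Every choice in the constructions can be made by taking the least number which satisfies a condition arithmetical in $X$ and the earlier choices. Here trees and members of $\mathcal G$ are represented by their indices. So $Y_k$ is Borel. ∎

## 5 The Five Levels

**Theorem 5.1.** *For every nonempty Borel property $P$ there are $k\in\{0,1,2,3,4\}$ and $Z$ such that*
$$\operatorname{cost}_X(P)=O_k(X)\quad\text{for all }X\ge_TZ.$$
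*For each such $X$, some $X$-r.e. $\mathcal A\in P$ has $\operatorname{cost}_X(\mathcal A)=O_k(X)$. The number $k$, called the* level *of $P$, is the least one such that, on some cone of oracles $X$, all $X$-r.e. members of $P$ have rank at most $k$.*

**Proof.** Define $k$ by the last sentence. If $k=4$, some $\mathcal A\in P$ violates (C3), and one takes $Z=\mathcal A$.

Let $k\le3$. By Proposition 3.5, $O_k(X)\subseteq\operatorname{cost}_X(P)$ on a cone. For $k=0$ it remains only to choose the base of the cone above a member of $P$.

For $k\ge1$, let $B$ be the set of all $Y$ for which there are $X\le_TY$ and $d$ such that
$$W_d^X\in P,\qquad (W_d^X,X)\text{ has rank at least }k,\qquad Y\equiv_TY_k(X,d).$$
The quantifier over $X\le_TY$ is a quantifier over indices, so $B$ is Borel. It is closed under $\equiv_T$. It is cofinal by the minimality of $k$ and because $Y_k(X,d)\ge_TX$. By Remark 2.4 it contains a cone.

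For $Y$ in both cones, Proposition 4.4 provides a $Y$-r.e. $\mathcal A\in P$ with
$$O_k(Y)\subseteq\operatorname{cost}_Y(P)\subseteq\operatorname{cost}_Y(\mathcal A)\subseteq O_k(Y).\qquad∎$$

The next examples use three properties from [8]. *Finite Meet* says that each cluster meets only finitely many clusters. *Numbering-Based Finite Meet* says that each $A_i$ meets $A_j$ for only finitely many $j$. *Finite Containment* says that each finite union of clusters includes only finitely many clusters. The costs of Finite Meet and Finite Containment at $\emptyset$ were found in [8].

**Examples 5.2.** *For every $X$, the Numbering-Based Finite Meet, Finite Meet and Finite Containment Properties have the costs $O_1(X)$, $O_2(X)$ and $O_3(X)$, respectively. Each of the five levels is the level of a topological type.*

**Proof.** If all clusters are finite, the certificates $(I,A_I,\{\{x\}:x\notin A_I\})$ give (C0). The class of $\mathbb N$ and all singletons violates (C3). This settles the levels 0 and 4.

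For every $\Pi^0_2(X)$ predicate $R$ there are uniformly $X$-r.e. sets $V_j$ such that $V_j=\mathbb N$ if $R(j)$, and $V_j$ is infinite and coinfinite otherwise. Say that these sets *represent* $R$.

*Level 1.* Assume Numbering-Based Finite Meet and let $I$ be a task. Only finitely many targets are included in $A_I$, so $A_I$ has a telltale $D$. Let $N$ be the finite set of all $j$ such that $A_j$ meets $A_I$. Let $\mathcal W$ contain $\{x\}$ for all $x\in\bigcup_{j\notin N}A_j$, and for one $x$ from each nonempty $A_j-A_I$ with $j\in N$. Then $(I,D,\mathcal W)$ is an $X$-certificate, so (C1) holds.

For hardness let $V_i$ represent "$W_i^X$ is infinite", and put $A_{2i}=\{i\}\times\mathbb N$ and $A_{2i+1}=\{i\}\times V_i$. Remark 3.3(a) gives $E'\ge_TX''$ for every $E$ in the cost.

*Level 2.* The upper bound is the relativization of [8, Proposition 5.8]; it also follows from Theorem 7.2. For hardness let $A_x=X'$ if $x\in X'$ and $A_x=\{x\}$ otherwise. Take an $E$-certificate for the cluster $X'$. Then $x\notin X'$ iff $X'\cup\{x\}$ includes a member of $\mathcal W$. So $X'\le_TE$.

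*Level 3.* Finite Containment implies (C3). For hardness let $R(i,n)$ say that $n$ is least with $[n,\infty)\subseteq W_i^X$, and let $V_{i,n}$ represent $R$. Take the clusters
$$\begin{aligned}
B_i&=\{\langle i,0,x\rangle:x\in\mathbb N\}\cup\{\langle i,n+1,x\rangle:n\in\mathbb N,\ x\in V_{i,n}\},\\
B_{i,n}&=\{\langle i,0,x\rangle:x\ne n\}\cup\{\langle i,n+1,x\rangle:x\in\mathbb N\},
\end{aligned}$$
together with a disjoint copy of the class for level 2. A finite union of other clusters includes $B_{i,n}$ only if $B_i$ is among them and $R(i,n)$ holds. So the class has the Finite Containment Property.

If $E\ge_TX$ clusters it, then $E\ge_TX'$ as before, and $E'$ finds a telltale for $B_i$. If $R(i,n)$ holds, then $B_{i,n}\subsetneq B_i$, so the telltale is not included in $B_{i,n}$. To make this identify $n$, add to each $B_{i,n}$ all points $\langle i,m+1,x\rangle$ with $m\in\mathbb N$ and $x\in V_{i,m}$. The preceding statements remain true for the modified class, which is the class used from now on. If $R(i,n)$ holds, then now $B_{i,n}=B_i-\{\langle i,0,n\rangle\}$, and every telltale for $B_i$ contains $\langle i,0,n\rangle$.

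So $E'$ obtains finitely many candidates $n$ and can test each, since $X''\le_TE'$. Thus $E'$ decides whether $W_i^X$ is cofinite, and $E'\ge_TX'''$.

Finally, the topological types of the three hard classes do not depend on $X$. The second and the third therefore have the levels 2 and 3, as Finite Meet and Finite Containment are topological. For level 1 consider the class of all sets $[n,\infty)$ instead; its type is shown to have level 1 in Examples 6.3. ∎

**Example 5.3.** *For every nonempty r.e. set $C$ there is a topological type whose cost at $\emptyset$ is $\{E:E\ge_TC\}$. So the cone in Theorem 5.1 cannot be omitted, even for types.*

**Proof.** Add three points $o,a,b$ to $\mathbb N$. Take the clusters $\{o,b,x,x+1\}$ and $\{o,a,x\}\cup C$ for all $x\in\mathbb N$. All tasks are singletons.

In an r.e. copy one can start from the images of $o,a,b,0$ and follow the clusters containing $b$ to compute the image of every $x$. So it suffices to consider r.e. numberings of the class itself.

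For the clusters other than $\{o,a\}\cup C$, use $\mathcal W=\emptyset$ together with $D=\{b,x,x+1\}$ or with $D=\{a,x\}$, $x\notin C$. For $\{o,a\}\cup C$ use $D=\{a\}$ and $\mathcal W=\{\{x\}:x\in\mathbb N-C\}$. These certificates form a $\Sigma^0_2(C)$ set. Conversely, an $E$-certificate for $\{o,a\}\cup C$ lets $E$ enumerate $\mathbb N-C$. ∎

A *semiclusterer* only has to converge to a task whose union includes the target [8].

**Example 5.4.** *There is a Borel property whose cost for semiclustering differs from $O_0(X),\dots,O_4(X)$ for every $X$.*

**Proof.** Require that $A_{2i}$ and $A_{2i+1}$ be subsets of $\{i\}\times\mathbb N$, one including the other. The cost consists of those $E\ge_TX$ for which $E'$ computes a separator for every disjoint pair of $X'$-r.e. sets.

Indeed, such an $E'$ selects for each $i$ an index of the larger set. A semiclusterer outputs the current approximations to these indices for all $i$ seen in the data.

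Conversely, let $U_0,U_1$ be disjoint $X'$-r.e. sets. Let $A_{2i+j}=\{i\}\times V_{i,j}$, where $V_{i,j}$ represents $i\notin U_j$. On a recursive text for $\{i\}\times\mathbb N$, a semiclusterer finds in the limit a $j$ with $i\notin U_j$.

This cost does not contain $X$. By the relativized low basis and jump inversion theorems [22], it contains an oracle outside $O_1(X)$. ∎

## 6 The Level of a Topological Type

Fix a class $S$. In this section $A$ and $L$ range over its targets.

A *frame* is a tuple $p=(x_0,\dots,x_{m-1};B_0,\dots,B_{n-1})$ of distinct points and of clusters. Its *shape* is $(m,n)$ and its *diagram* is $\Delta(p)=\{(i,u):x_u\in B_i\}$. An extension $\hat p\supseteq p$ prolongs the two lists. Frames which are compared below are always required to have the same shape.

Put $p^{-1}(N)=\{u:x_u\in N\}$, and let $N|p$ be the set of points of $p$ in $N$. Let $p_I=\bigcup_{i\in I}B_i$. A nonempty $I$ is a *task of $p$* if $B_i\cap B_j=\emptyset$ for distinct $i,j\in I$.

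**Definition 6.1.**

- $(q,L)\to(p,A)$, read "$(q,L)$ *folds into* $(p,A)$", if for every $\hat q\supseteq q$ there is $\hat p\supseteq p$ with $\Delta(\hat q)\subseteq\Delta(\hat p)$ and $\hat q^{-1}(L)\subseteq\hat p^{-1}(A)$.
- $q\to p$ if the same holds without the requirement on $L$ and $A$.
- $q\Rightarrow p$ if for every $\hat q\supseteq q$ there is $\hat p\supseteq p$ with $\Delta(\hat q)\subseteq\Delta(\hat p)$ and $\hat p\to\hat q$.

So a fold keeps points distinct and preserves incidences, but it may create new incidences. The relations are reflexive, and $\to$ is transitive. If $q\to p$, then $\Delta(q)\subseteq\Delta(p)$ and every task of $p$ is a task of $q$. If $q\Rightarrow p$, then $q\to p$ and $\Delta(q)=\Delta(p)$.

**Theorem 6.2.** *For $k\le3$, the topological type of $S$ has level at most $k$ iff (T$k$) holds.*

- **(T0)** *There is a frame $c$ such that every $A$ equals $p_I$ for some $p\supseteq c$ and task $I$ of $p$ with this property: if $q\supseteq c$, $\Delta(q)=\Delta(p)$, $q_I|q\subseteq L$ and $(q,L)\to(p,A)$, then $L=q_I$.*
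- **(T1)** *For every $A$ there is a frame $p$ with this property: if $A|p\subseteq L$ and $(p,L)\to(p,A)$, then $L=A$.*
- **(T2)** *There is a frame $c$ such that every $A$ equals $p_I$ for some $p\supseteq c$ and task $I$ of $p$ with this property: if $q\supseteq c$ and $q\Rightarrow p$, then $q_I|q$ is a telltale for $q_I$.*
- **(T3)** *Every $A$ has a telltale.*

**Proof.** By Theorem 5.1, the level is at most $k$ iff there is a $Z$ such that (C$k$) holds for all $X\ge_TZ$ and all $X$-r.e. numberings of the type. For $k=3$ nothing remains to be shown.

*Sufficiency.* Code frames and targets by means of a fixed listing of $S$. Let $Z$ record a choice of the witnesses in (T$k$) and decide the finitely many relations on these codes which occur below.

Let $X\ge_TZ$, and let $\mathcal A$ be $X$-r.e. with labelling $(\pi,\beta)$. A *name* is a tuple $\nu=(u_0,\dots,u_{m-1};i_0,\dots,i_{n-1})$ of numbers with distinct $u_j$. It denotes the frame $q(\nu)=(\pi(u_0),\dots;\beta(i_0),\dots)$. The set $\Delta(q(\nu))$ is $X$-r.e. uniformly in $\nu$.

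Define $\mathcal W(\nu,p,A)$ as follows. Take an extension $\hat\nu=(u_0,u_1,\dots;\dots)$ of $\nu$, a set $\Gamma\subseteq\Delta(q(\hat\nu))$ and a set $Q$ of point positions of $\hat\nu$. Enumerate $\{u_j:j\in Q\}$ if no $\hat p\supseteq p$ of the shape of $\hat\nu$ satisfies $\Gamma\subseteq\Delta(\hat p)$ and $Q\subseteq\hat p^{-1}(A)$. These sets are uniformly $X$-r.e. For every $N\subseteq\mathbb N$,
$$N\text{ includes no member of }\mathcal W(\nu,p,A)\iff(q(\nu),\pi(N))\to(p,A).\tag{2}$$
Taking $N=\emptyset$ shows that $q(\nu)\to p$ is a $\Pi^0_1(X)$ condition.

Assume (T1). Given a task $I$ of $\mathcal A$, let $p$ be the witness for $A=\pi(A_I)$ and let $\nu$ be a name of $p$. By (2), $(I,\pi^{-1}(A|p),\mathcal W(\nu,p,A))$ is an $X$-certificate. So (C1) holds.

For the other two cases fix a name of $c$ and consider only names $\nu$ extending it. For a chosen witness $(p,I)$ put
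$$I_\nu=\{i_j:j\in I\},\qquad D_\nu=\{u_j:j\in p^{-1}(p_I)\}.$$

Assume (T0). List $(I_\nu,D_\nu,\mathcal W(\nu,p,p_I))$ whenever $q=q(\nu)$ satisfies $\Delta(p)\subseteq\Delta(q)$ and $(q,q_I)\to(p,p_I)$. By (2), the list is $\Sigma^0_2(X)$. For a listed triple, $\Delta(q)=\Delta(p)$, the set $I_\nu$ is a task, and $\pi(D_\nu)=q_I|q$. So the triple is a certificate by (2) and (T0). Every target is represented, since $\nu$ can name $p$ itself. Thus (C0) holds.

Assume (T2). Call a frame $r$ *bad* for $p$ if no $\hat p\supseteq p$ has $\Delta(r)\subseteq\Delta(\hat p)$ and $\hat p\to r$. Then $q\Rightarrow p$ fails iff there are $\hat q\supseteq q$ and a bad $r$ with $\Delta(r)\subseteq\Delta(\hat q)$ and $\hat q\to r$. For one direction take $r=\hat q$; the other follows by transitivity. Hence $q(\nu)\Rightarrow p$ is a $\Pi^0_2(X)$ condition. The pairs $(I_\nu,D_\nu)$ with $q(\nu)\Rightarrow p$ give (C2) by Remark 3.3(b).

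*Necessity.* Let $Z$ be as at the beginning of the proof. Let $\Omega$ consist of the triples $\omega=(\pi,\beta,R)$ where $(\pi,\beta)$ is a labelling, $R\subseteq\mathbb N^3$, and
$$\pi(u)\in\beta(i)\iff\exists t\,[(i,u,t)\in R].$$
With $S$ discrete, $\Omega$ is a $G_\delta$ subset of $\mathbb N^{\mathbb N}\times S^{\mathbb N}\times2^{\mathbb N^3}$, hence a Polish space. The numbering of $\omega$ is r.e. in $X_\omega=R\oplus Z$ and satisfies (C$k$) for this oracle.

A finite partial function $\rho:\mathbb N^3\to\{0,1\}$ *fits* $p$ if $\rho(i,u,t)=1$ implies $(i,u)\in\Delta(p)$. In that case let $[p,\rho]$ be the set of $\omega$ such that $(\pi,\beta)$ begins with $p$ and $R$ agrees with $\rho$. These sets are nonempty and form a base of $\Omega$. In the following claims $\rho$ fits $q$.

*Claim 1.* Let $(q,L)\to(p,A)$, let $O\subseteq2^{\mathbb N^3}$ be open and let $F$ be finite. If some point of $[q,\rho]$ has $R\in O$ and $\pi(F)\subseteq L$, then some point of $[p,\rho]$ has $R\in O$ and $\pi(F)\subseteq A$.

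Choose a neighbourhood $[\hat q,\rho']$ of the first point, with $\hat q\supseteq q$ and $\rho'\supseteq\rho$, such that $\rho'$ forces $R\in O$ and $F$ consists of positions of $\hat q$. Take $\hat p$ from the definition of folding. Any point of $[\hat p,\rho']$ is as required.

*Claim 2.* Let $q\Rightarrow p$. A $G_\delta$ condition on $R$ which holds comeagerly in $[p,\rho]$ also holds comeagerly in $[q,\rho]$.

It suffices to transfer the density of an open condition. Let $[\hat q,\rho']$ be given with $\hat q\supseteq q$ and $\rho'\supseteq\rho$. Choose $\hat p\supseteq p$ with $\Delta(\hat q)\subseteq\Delta(\hat p)$ and $\hat p\to\hat q$. Some $\rho''\supseteq\rho'$ forces the condition and fits an extension of $\hat p$. Since $\hat p\to\hat q$, it fits an extension of $\hat q$ as well. This proves the claim.

*The case $k=0$.* For each $\omega$, some $\Sigma^0_2$ formula defines from $X_\omega$ a set as in Proposition 3.2(b). For a fixed formula this is a Borel condition on $\omega$. By the Baire category theorem, one formula $\Theta$ does so on a comeager subset $\Omega^*$ of some $[c,\rho_0]$.

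Given $A$, extend $c$ to a frame $p_0$ having a task $I$ with union $A$. For each $\omega\in[p_0,\rho_0]\cap\Omega^*$ there are $D,e,w$ such that

- $w$ witnesses the outer quantifier of $\Theta(I,D,e)$;
- $\pi(D)\subseteq A$;
- $\pi^{-1}(A)$ includes no member of $W_e^{X_\omega}$.

For fixed $D,e,w$ these conditions define a closed set. So one choice works throughout some $[p,\rho]$ with $p\supseteq p_0$ and $\rho\supseteq\rho_0$, where $D$ consists of positions of $p$.

Let $q,L$ be as in (T0), and pick $\omega\in[q,\rho]\cap\Omega^*$. By Claim 1 with $F=\emptyset$, the number $w$ is a witness at $\omega$. So $(I,D,W_e^{X_\omega})$ is a certificate there. By Claim 1 again, the target $\pi^{-1}(L)$ includes no member of $W_e^{X_\omega}$. It includes $D$, because $D\subseteq p^{-1}(p_I)=q^{-1}(q_I)$. Hence $L=q_I$.

*The case $k=1$.* Given $A$, take a frame $p_0$ with a task $I$ whose union is $A$. By category, there are $D,e$ such that $(I,D,W_e^{X_\omega})$ is a certificate comeagerly in some $[p,\rho]$. Here $p\supseteq p_0$ and $D$ consists of positions of $p$. Condition (i) is closed, so it holds throughout $[p,\rho]$.

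Let $A|p\subseteq L$ and $(p,L)\to(p,A)$. At a point of the comeager set, $\pi^{-1}(L)$ includes $D$ and, by Claim 1, no member of $W_e^{X_\omega}$. So $L=A$.

*The case $k=2$.* One $\Sigma^0_3$ formula defines a set as in Remark 3.3(b), representing every task, on a comeager subset $\Omega^*$ of some $[c,\rho_0]$. Given $A$, choose $p_0\supseteq c$ and $I$ as before.

There are $D,w$ such that the $\Pi^0_2$ matrix of the formula holds of $(I,D,w)$ comeagerly in some $[p,\rho]$. Here $p\supseteq p_0$, $\rho\supseteq\rho_0$, and $D$ consists of positions of $p$. If $q\supseteq c$ and $q\Rightarrow p$, then by Claim 2 the matrix holds at some point of $[q,\rho]\cap\Omega^*$. There $\pi(D)\subseteq q_I|q$ is a telltale for $q_I$. Hence $q_I|q$ is one as well. ∎

**Examples 6.3.** (a) *The type of a class of pairwise disjoint sets has level 0 if the class is finite or all its clusters are finite. Otherwise it has level 2.*

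(b) *The type of the class of all sets $[n,\infty)$ has level 1.*

**Proof.** (a) Finite clusters were treated in Examples 5.2. If there are only finitely many targets, they differ on a fixed finite set, which gives (C0).

Otherwise Finite Meet bounds the level by 2. Let $A$ be an infinite cluster and $p$ a frame. Take a cluster $B\ne A$ which does not occur in $p$ and contains no point of $p$. In any extension of $p$ one can replace $B$ by $A$, and the points of $B$ by unused points of $A$. So $(p,A\cup B)\to(p,A)$, and (T1) fails.

(b) The cluster $[n,\infty)$ is the only target containing $n$ and no smaller number. So (C1) holds in every copy.

To refute (T0), let $c$ be given. Choose $n$ above the points of $c$ and the minima of its clusters, and let $A=[n,\infty)$. Given $p\supseteq c$ and $I$ with $p_I=A$, obtain $q$ by adding 1 to all points $\ge n$ and to all cluster minima $\ge n$. Then $q\supseteq c$, $\Delta(q)=\Delta(p)$ and $q_I\subsetneq A$.

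In an extension of $q$, replace all new clusters by $\mathbb N$. Keep the new points below $n$, and replace the other new points by distinct large numbers. This shows $(q,A)\to(p,A)$, although $A\ne q_I$. ∎

## 7 Hereditary Properties

A *minor* of a class $S$ is a class obtained as follows: take a subclass, intersect its members with one set of points, discard the empty set and rename the points injectively. A collection of classes is *hereditary* if it is closed under minors. It is identified with the set of all numberings of its members. Finite Meet is an example.

**Definition 7.1.** Let $U=\{x_0,x_1,\dots\}$ and $C$ be disjoint infinite sets. Put
$$\mathrm{Sing}_n=\{x_n\},\quad \mathrm{Init}_n=\{x_i:i\le n\},\quad \mathrm{Co}_n=U-\{x_n\},\quad \mathrm{Tail}_n=\{x_i:i\ge n\}.$$
The eight *obstructions* are the following classes, where $n$ ranges over $\mathbb N$.

| Level | Obstructions |
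|---|---|
| 4 | $\{U,\mathrm{Sing}_n\}$; $\{U,\mathrm{Init}_n\}$; $\{U,\mathrm{Co}_n\}$ |
| 2 | $\{C,\mathrm{Sing}_n\}$; $\{C,C\cup\mathrm{Sing}_n\}$; $\{C,C\cup\mathrm{Tail}_n\}$ |
| 1 | $\{\mathrm{Tail}_n\}$; $\{C\cup\mathrm{Init}_n\}$ |

**Theorem 7.2.** *Let $P$ be hereditary. Let $k$ be the largest level of an obstruction in $P$, and $k=0$ if there is none. Then $\operatorname{cost}_X(P)=O_k(X)$ for every $X$.*

In particular, all uniformly r.e. classes in a hereditary collection are clusterable iff the collection contains no obstruction.

**Proof.** Three standard facts on set systems are used; compare [3]. The first two follow from Ramsey's theorem for pairs.

(R1) If $x_n\in B_n$ and $x_i\notin B_n$ for $i<n$, then along a subsequence the $B_n$ show the pattern Sing or Tail on the points $x_n$.

(R2) If $x_n\notin B_n$ and $x_i\in B_n$ for $i<n$, then along a subsequence they show the pattern Co or, after dropping the first set, Init.

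(R3) Every infinite family of sets contains a sequence as in (R1) or (R2).

For (R3), let $B$ be an accumulation point of the family in $2^{\mathbb N}$. Choose a member $B_n\ne B$ which agrees with $B$ on $x_0,\dots,x_{n-1}$, and choose $x_n\in B_n\triangle B$. Then keep either the $n$ with $x_n\notin B$ or those with $x_n\in B$.

For the upper bounds let $\mathcal A$ be an $X$-r.e. numbering of $S\in P$.

*Step 1: if $k\le2$, then (C2) holds.* The following is shown first.

> $(*)$ Every subset $V$ of a target has a finite subset $D$ such that every target including $D$ includes $V$.

By splitting $V$ one may assume that it lies in one cluster. If $(*)$ fails, there are points $x_n\in V$ and targets $L_n$ with $x_0,\dots,x_{n-1}\in L_n$ and $x_n\notin L_n$. (Such sequences underlie Wright's notion of elasticity [25].) Fix a decomposition of each $L_n$. By Ramsey's theorem one may assume that, for $i<j<n$, the points $x_i,x_j$ lie either always or never in the same cluster of $L_n$.

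In the first case (R2) applies to the clusters of $L_1,L_2,\dots$ containing $x_0$. In the second case let $B(i,n)$ be the cluster of $L_n$ containing $x_i$. By Ramsey's theorem one may assume that the truth value of $x_j\in B(i,n)$ is the same for all $i<n<j$. It is false, since $B(0,2)$ and $B(1,2)$ are disjoint. So the sets $B(i,i+1)$ show the pattern Sing.

In both cases the cluster including $V$ completes an obstruction of level 4. This proves $(*)$.

Now take the pairs $(I,D)$ such that $I$ is a task, $D\subseteq A_I$, and every target including $D$ includes $A_I$. They form a $\Pi^0_2(X)$ set, and Remark 3.3(b) gives (C2).

*Step 2: if $k\le1$, then (C1) holds.* Finite targets have recursive certificates. So let $A$ be an infinite target and let $B\subseteq A$ be an infinite cluster.

A *guard* is a finite union of sets $\{x\}$ with $x\notin A$ and of sets $B'-A$ with $B'\in S$ and $B'\cap A$ finite. Guards are $X$-r.e. and disjoint from $A$. If some guard meets every target $L\supsetneq A$, then its singletons and the set $D$ from $(*)$ form a certificate.

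Suppose that no guard does. Choose inductively a target $L_n\supsetneq A$, a point $x_n\in L_n-A$, and the cluster $B_n\ni x_n$ of a decomposition of $L_n$. Make $L_n$ avoid all $x_i$ with $i<n$, and all $B_i-A$ with $i<n$ and $B_i\cap A$ finite. Pass to a subsequence along which $B_n\cap A$ converges pointwise to a set $V$.

If $V$ is infinite, then $(*)$ gives $V\subseteq B_n$ for almost all $n$. Let $C$ be an infinite subset of $V$ lying in one cluster included in $A$. Then (R1) yields $\{C,C\cup\mathrm{Sing}_n\}$ or $\{C,C\cup\mathrm{Tail}_n\}$.

If $V$ is finite, apply $(*)$ to $A-V$. For almost all $n$, the set $L_n-B_n$ is a target including $A-V$, so $B_n\cap A\subseteq V$. Among these indices, $x_i\in B_n$ iff $i=n$, by the choice of the $L_n$. With $C=B-V$ this yields $\{C,\mathrm{Sing}_n\}$.

Both cases contradict $k\le1$.

*Step 3: if $k=0$, then (C0) holds.* If all clusters are finite, this was shown in Examples 5.2. So assume that some cluster is infinite. An *atom* is a maximal set of points of $\bigcup S$ which lie in exactly the same clusters.

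Each cluster is a finite union of atoms. Otherwise it has infinitely many different intersections with clusters, and (R1)–(R3) give an obstruction of level 4 or $\{\mathrm{Tail}_n\}$.

Each infinite atom $C$ lies in only finitely many clusters. Otherwise apply (R1)–(R3) to these clusters; the points $x_n$ lie outside $C$. The patterns Tail and Init give the obstructions of level 1. After deleting $x_0$, the pattern Sing gives $\{C,C\cup\mathrm{Sing}_n\}$ and the pattern Co gives $\{U,\mathrm{Co}_n\}$.

There are only finitely many infinite atoms. Otherwise the last two paragraphs give infinitely many, no two of which lie in a common cluster. This yields $\{C,\mathrm{Sing}_n\}$.

Let $V$ be the union of the infinite atoms and $V'$ the union of the infinite clusters. Then $V'-V$ is finite, and finite clusters are disjoint from $V$. Take a maximal family of pairwise disjoint nonempty sets $B-V'$ with $B\in S$. It is finite, since otherwise $\{C,\mathrm{Sing}_n\}$ is a minor. So its union $F$ is finite, and a cluster meets $F$ iff it is not included in $V'$.

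Let $Q$ consist of $V'-V$, one point of each infinite atom, and the points of all $A_i$ which meet $F$. Then $Q$ is $X$-r.e., meets every atom, and has a finite intersection with every target. The triples $(I,D,\{\{x\}:x\in Q-D\})$ with $I$ a task and $D=A_I\cap Q$ form a $\Sigma^0_2(X)$ set of certificates. So (C0) holds.

*Hardness at level 4.* The three obstructions have recursive copies, and in each of them $U$ has no telltale.

*Hardness at level 2.* Let $a_0,a_1,\dots$ be a one-one $X$-recursive enumeration of $X'$. Let $C=\{s:\exists t>s\,[a_t<a_s]\}$ be Dekker's deficiency set [11], which is infinite and coinfinite. Let $x_0<x_1<\cdots$ be its complement.

With this choice all three obstructions have $X$-r.e. numberings. Besides $C$, use for each $x$ the set $C\cup\{x\}$, the set $C\cup[x,\infty)$, or the set which equals $C$ if $x\in C$ and $\{x\}$ otherwise.

Let $E\ge_TX$ cluster one of them, and take an $E$-certificate for $C$. For every $x$ some target $L$ satisfies $C\subsetneq L\subseteq C\cup[x,\infty)$. So $E$ finds an $F\in\mathcal W$ with $F\subseteq C\cup[x,\infty)$, and then $[x,\max F]$ contains a nonmember of $C$. By iteration $E$ computes a bound for $x_n$. Since $n\in X'$ iff $n\in\{a_0,\dots,a_{x_n}\}$, it follows that $X'\le_TE$.

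*Hardness at level 1.* Use as points the pairs $(e,j)\in\mathbb N^2$ with $j\le|W_e^X|$.

For the first obstruction, give $(e,j)$ the height $2e$ if $j=|W_e^X|$. Give it the height $2(e+j+s)+1$ if the $(j+1)$-st element of $W_e^X$ appears at stage $s$. Let $A_n$ be the set of points of height at least $n$. This numbering is $X$-r.e. Each height occurs finitely often, so it lists a minor of $\{\mathrm{Tail}_n\}$. Moreover, $A_{2e}=A_{2e+1}$ iff $W_e^X$ is infinite.

For the second obstruction, let $A_n$ be the set of points $(e,j)$ with $j<|W_e^X|$ or $e<n$. This $X$-r.e. numbering lists a copy of $\{C\cup\mathrm{Init}_n\}$, and $A_e=A_{e+1}$ iff $W_e^X$ is infinite.

In both cases Remark 3.3(a) gives $E'\ge_TX''$ for every $E$ in the cost. ∎

## 8 Conclusion

The halting problem and the maximal oracles appeared in [8] as the costs of particular topological conditions. On a cone, these two and the high oracles are the only costs of Borel conditions between needing no help and being beyond help. For a single topological type the level can be read off from its folds. For hereditary conditions eight patterns determine the cost at every base oracle.

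Two questions remain open here. The proof of Theorem 5.1 gives no explicit base for the cone, and it would be useful to know whether the base for a topological type can always be taken arithmetical in a copy of the class. The costs of semiclustering, of which Example 5.4 shows a new one, have not been classified.
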